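# One Hop per Step: Dimension-Free and Minimax Optimal Convergence of SeedFlood

Claude

*Autonomous unpublished manuscript*

## Abstract

SeedFlood (Kim, Lee and Lee, 2026) fine-tunes a model over a network by flooding seed–scalar messages that encode zeroth-order updates in a shared low-rank subspace. Its convergence theorem charges the model dimension $d$ for minibatch noise and $d^2/q$ for heterogeneity, where $q$ is the subspace dimension. It also assumes that messages cross the whole network at every step. We prove a stronger theorem. Under the original assumptions, it lowers the heterogeneity term by a factor $d/q$. If the Hessians are dominated by a matrix of norm $L$ and trace $\Gamma$, it removes $d$ entirely. It also permits one hop per step, which makes the diameter $D$ an additive cost. With a suitable subspace, $n$ clients find an $\varepsilon$-stationary point in

$$
O\!\left(\frac{\Delta}{\varepsilon^2}\left[LD+\frac{\Gamma}{n}\Big(1+\frac{\sigma^2}{b\varepsilon^2}+\min\Big\{\frac{\zeta^2}{\varepsilon^2},n\Big\}\Big)\right]\right)
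$$

rounds, where $\Delta$ is the initial gap, $\sigma^2/b$ the minibatch variance and $\zeta^2$ the heterogeneity. For $d\ge\Gamma\Delta/\varepsilon^2$ we prove a matching lower bound for all randomized two-point algorithms. The terms containing $\Gamma$ are necessary on every network. The term $LD$ is necessary on rings, grids and networks of every size and diameter, provided $\zeta\gtrsim\varepsilon$ and $\Gamma/L$ is at least logarithmic.

## 1 Introduction

A zeroth-order update is determined by a random seed and one number. SeedFlood [1] uses this to deliver every client's update to every other client, so that all local models stay equal. To apply many updates cheaply, it draws perturbations from a shared family of $q$ rank-one matrices and keeps that family for $\tau$ steps.

The main theorem of [1] shows that this method converges and benefits from additional clients. However, the guarantee is informative only after about $d\tau/q+d/n$ steps, far more than is affordable for a large model. Its heterogeneity term is quadratic in $d$. Its independence from the topology is bought with $D$ hops of communication per step, and the effect of using fewer hops is examined in [1] only by experiment.

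We address all three costs in one analysis. The main difficulty is that reusing a subspace makes the iterate depend on the directions about to be sampled. Delay adds a second dependence, between different subspaces. We measure movement in the seminorm defined by the curvature, and compare each query point with the latest earlier point that is independent of the current subspace. This separates the two effects, and their costs add.

Our contributions are as follows.

- **A stronger convergence theorem.** Theorem 1 contains the theorem of [1] up to universal constants and removes its factor $d/q$. It also gives a dimension-free bound for the unchanged algorithm.
- **Pipelined flooding.** Applying all messages after a fixed lag preserves exact consensus with one hop per step. If clients also share the sampled index, no heterogeneity bound is needed (Corollary 2).
- **Minimax optimality.** Theorem 3 matches the resulting round complexity in all parameters, with no logarithmic loss. Under its conditions, neither variance reduction nor longer messages can help.
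- **The price of subspace reuse.** This price is governed by the partial traces of the curvature matrix. An $r\times r$ subspace can be worth only $r$ directions (Proposition 4).

## 2 Background

### 2.1 Decentralized training

Clients $1,\dots,n$ lie on a connected undirected graph of diameter $D$. They minimize

$$
f(X)=\frac1n\sum_{i=1}^n f_i(X),\qquad f_i(X)=\mathbb E_{\xi\sim\mathcal D_i}F_i(X;\xi),\qquad X\in\mathbb R^{d_1\times d_2},\quad d=d_1d_2 .
$$

Two-point methods that mix models between neighbors attain the leading rate $\sqrt{d/(nT)}$ [2], and this was recently shown without bounded heterogeneity [3]. These guarantees depend on the ambient dimension.

For first-order methods, Lu and De Sa [4] prove a lower bound of order $DL\Delta/\varepsilon^2$. They divide the chain function of Carmon et al. [5] between distant clients, following an idea from the convex case [6]. The chain needs a new dimension for each stage, so it does not fit a small trace budget. Delay is known to have an additive cost in SGD with conditionally unbiased gradients [7]. We borrow the virtual iterates of that analysis, although subspace reuse destroys conditional unbiasedness.

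### 2.2 Zeroth-order optimization

A bound on the Hessian trace can replace the dimension when perturbations are dense and Gaussian. This was shown on one machine by Malladi et al. [8], and with a server in CORE [9] and DeComFL [10]. The analyses of reused low-rank perturbations in [1] and LOZO [11] depend on $d$.

The closest lower bound is due to Peng, Tang and Jia [12]. For one noiseless function and $d\ge\Gamma\Delta/\varepsilon^2$, they show that $\Theta(\Gamma\Delta/\varepsilon^2)$ evaluations are optimal, using a quadratic with an unknown center. Theorem 3(a) builds on this instance. It adds linear noise as in [13], and it spreads a weak signal over all clients, in the spirit of [14]. Without a trace bound, Xia and Yuan [15] prove single-machine lower bounds of order $d\varepsilon^{-4}$.

The question we answer is how curvature, noise, heterogeneity and distance jointly determine the number of rounds, and whether a reused low-rank subspace can attain that number.

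## 3 Method

### 3.1 Seed–scalar messages in a shared subspace

We use the estimator of [1]. The $T=K\tau$ steps are divided into periods $I_k=\{k\tau,\dots,(k+1)\tau-1\}$. In period $k$, a public seed generates $U_k\in\mathbb R^{d_1\times r_1}$ and $V_k\in\mathbb R^{d_2\times r_2}$. The $q=r_1r_2$ products $uv^\top$ of a column of $U_k$ and a column of $V_k$ are the directions $z_{k,1},\dots,z_{k,q}$.

At step $t\in I_k$, client $i$ draws a minibatch $\xi_{i,t}$ and a uniform index $J_{i,t}\in\{1,\dots,q\}$. With $Z_{i,t}=z_{k,J_{i,t}}$ and perturbation scale $\rho>0$, it floods the index and the scalar

$$
a_{i,t}=\frac{F_i(X_t+\rho Z_{i,t};\xi_{i,t})-F_i(X_t-\rho Z_{i,t};\xi_{i,t})}{2\rho}.
$$

These messages determine $G_t=\frac1n\sum_i a_{i,t}Z_{i,t}$.

### 3.2 Pipelined flooding

Fix an integer lag $R\ge0$. All clients update by

$$
X_{t+1}=X_t-\eta\,G_{t-R},\qquad G_t:=0\ \text{ for }t<0. \tag{1}
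$$

For $R=0$ this is SeedFlood with exact flooding. For $R\ge D-1$ it can be run with **one hop per step**, since a message created at step $t$ reaches every client by the end of step $t+D-1$.

All clients hold the same model at all times. The messages applied in one step belong to one subspace, so the fast aggregation of [1] still applies. The extra storage is $O(nR)$ scalars and indices, and a second pair of bases.

### 3.3 Sharing the index

In the *shared-index* variant, the public seed also selects one index $J_t$ for all clients. Then $G_t$ is the single-client estimator for the loss $\frac1n\sum_iF_i(\cdot\,;\xi_{i,t})$, and heterogeneity cancels. Common perturbations are also used in [9, 10].

## 4 Theoretical Analysis

The upper bounds are proved in Appendices A and B, and the lower bounds in Appendices C and D. Throughout, $c$ and $C$ are positive universal constants, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

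**Setup.** For a positive semidefinite operator $H$ on $\mathbb R^{d_1\times d_2}$, write $\|Z\|_H^2=\langle Z,HZ\rangle$.

**Assumption 1 (Curvature, noise and heterogeneity).** There is a nonzero $H\succeq0$ such that, for all $i,\xi,X,X',Z$,

$$
|\langle\nabla F_i(X;\xi)-\nabla F_i(X';\xi),Z\rangle|\le\|X-X'\|_H\,\|Z\|_H . \tag{2}
$$

The gradient $\nabla F_i(X;\xi)$ is unbiased for $\nabla f_i(X)$, with variance at most $\sigma^2/b$. Moreover $\frac1n\sum_i\|\nabla f_i(X)-\nabla f(X)\|^2\le\zeta^2$ for all $X$, and $f(X_0)-\inf f\le\Delta$.

For twice differentiable losses, (2) means $-H\preceq\nabla^2F_i\preceq H$. The choice $H=LI$ gives the assumption of [1].

**Assumption 2 (Sampling).** All matrices $U_k,V_k$, indices and minibatches are independent. The bases follow one of two laws.

- *Gaussian:* the entries are standard normal, as in the implementation of [1].
- *Spherical:* the columns of $U_k$ are independent and uniform on the sphere of radius $\sqrt{d_1}$, and $U_k$ is then conditioned on $\|U_k\|_{\rm op}\le2\sqrt{d_1}$. The same holds for $V_k$ with $d_2$. This is the law analyzed in [1]. We require $r_j\le d_j$ and that each conditioning event has probability at least $1/2$.

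By the spectral concentration lemma of [1], the last requirement holds when $d_j\ge256$ and $r_j\le d_j/32$.

Let $L=\|H\|_{\rm op}$ and $\Gamma=\operatorname{tr}H$. The norms of the two partial traces of $H$ are

$$
\Gamma_1=\max_{\|v\|=1}\sum_{i=1}^{d_1}\|e_iv^\top\|_H^2,\qquad
\Gamma_2=\max_{\|u\|=1}\sum_{j=1}^{d_2}\|ue_j^\top\|_H^2 .
$$

Both are at most $\Gamma$. Define

$$
\nu=L+\frac{\Gamma_1}{r_1}+\frac{\Gamma_2}{r_2}+\frac{\Gamma}{q}.
$$

**Theorem 1 (Convergence with an arbitrary lag).** *Let Assumptions 1 and 2 hold, and consider any one of the following cases.*

| Case | Condition | $\lambda$ | $\chi$ | $\Pr(\mathcal E)$ |
|---|---|---|---|---|
| (a) | $H=LI$, spherical bases, any $R\ge0$ | $\nu$ | $1$ | $1$ |
| (b) | any $H$, $R\ge\tau-1$ | $\nu$ | $(1+\log q)^2$ | $1$ |
| (c) | any $H$, any $R\ge0$, $\delta\in(0,1)$ | $\nu\log^4(3qK/\delta)$ | $1$ | $\ge1-\delta$ |

*There is an event $\mathcal E$, determined by the bases and having the listed probability, with the following property. If*

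$$
\eta\le\frac{c}{\mathcal L},\qquad \mathcal L:=\frac{\Gamma}{n}+\tau\lambda+RL,
$$

*then the iterates (1) satisfy*

$$
\mathbb E\left[\mathbf 1_{\mathcal E}\,\frac1T\sum_{t=0}^{T-1}\|\nabla f(X_t)\|^2\right]
\le C\left(\frac{\Delta}{\eta T}+\frac{\eta\Gamma}{n}\Big(\frac{\sigma^2}{b}+\zeta^2\Big)+\chi\Gamma^2\rho^2\right). \tag{3}
$$

*For $R=0$, the same bound holds for the average over the period starts $X_{k\tau}$, $0\le k<K$.*

In our notation, the theorem of [1] takes $H=LI$, $R=0$ and $\eta\lesssim[Ld(\tau/q+1/n)]^{-1}$. It bounds the average over period starts by a constant times

$$
\frac{\Delta}{\eta T}+\frac{\eta Ld}{n}\Big(\frac{\sigma^2}{b}+\frac dq\,\zeta^2\Big)+L^2d^2\rho^2 .
$$

Here $\Gamma=Ld$ and $\nu\le4Ld/q$. Case (a) therefore removes the factor $d/q$ for the same algorithm and, up to a constant, the same step sizes. For a $2048\times2048$ matrix at rank $32$, this factor is $4096$.

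Case (c) with $R=0$ makes the guarantee for the unchanged algorithm dimension-free. Case (b) shows that a lag of one period removes the exceptional event and the logarithm in the step size. This benefit is real, because the conclusion of (b) can fail for $R=0$ (Remark 1).

To account for communication, define a *round* as follows. Each client draws a fresh minibatch, observes its loss at two points of its choice, and then sends messages to its neighbors. An algorithm *succeeds* if a designated client outputs $\widehat X$ with $\Pr(\|\nabla f(\widehat X)\|\le\varepsilon)\ge2/3$.

**Corollary 2 (Round complexity).** *Let Assumptions 1 and 2 hold, with $\varepsilon^2\le L\Delta$ and $R=\max\{D,\tau\}-1$. Use independent indices if $\zeta^2\le n\varepsilon^2$, and switch to the shared index otherwise; $\zeta=\infty$ is allowed. For suitable $\eta$ and $\rho$, a uniformly chosen iterate succeeds after*

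$$
T\le\frac{C\Delta}{\varepsilon^2}\left[LD+\tau\nu+\frac{\Gamma}{n}\Big(1+\frac{\sigma^2}{b\varepsilon^2}+\min\Big\{\frac{\zeta^2}{\varepsilon^2},n\Big\}\Big)\right]
$$

*rounds.*

Call a graph *spread* if it has two disjoint sets of at least $n/8$ clients each, at distance at least $D/4$. Rings and rectangular grids are spread. So is a path of $D+1$ nearly equal cliques with consecutive cliques completely joined, which gives an example for every $1\le D<n$.

**Theorem 3 (Lower bound for all algorithms).** *Let $\Gamma\ge L$, $\varepsilon^2\le cL\Delta$ and $d\ge\Gamma\Delta/\varepsilon^2$. Suppose an algorithm succeeds within $T$ rounds on every instance of Assumption 1 with $\|H\|_{\rm op}\le L$ and $\operatorname{tr}H\le\Gamma$. It may know $H$, use shared randomness, query arbitrary points and send messages of unlimited size.*

*(a) On every graph,*

$$
T\ge\frac{c\,\Gamma\Delta}{n\varepsilon^2}\Big(1+\frac{\sigma^2}{b\varepsilon^2}+\min\Big\{\frac{\zeta^2}{\varepsilon^2},n\Big\}\Big).
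$$

*(b) On every spread graph, if $\zeta\ge C\varepsilon$ and $\Gamma\ge CL\log(nDL\Delta/\varepsilon^2)$, then $T\ge cDL\Delta/\varepsilon^2$.*

The table compares the numbers of rounds, in units of $\Delta/\varepsilon^2$ and up to constants.

| Result | Rounds |
|---|---|
| Theorem of [1] | $D\Big[\frac{\tau Ld}{q}+\frac{Ld}{n}\big(1+\frac{\sigma^2}{b\varepsilon^2}+\frac dq\frac{\zeta^2}{\varepsilon^2}\big)\Big]$ |
| Corollary 2 | $LD+\tau\nu+\frac{\Gamma}{n}\big(1+\frac{\sigma^2}{b\varepsilon^2}+\min\{\frac{\zeta^2}{\varepsilon^2},n\}\big)$ |
| Theorem 3 | $LD+\frac{\Gamma}{n}\big(1+\frac{\sigma^2}{b\varepsilon^2}+\min\{\frac{\zeta^2}{\varepsilon^2},n\}\big)$ |

Pipelined SeedFlood is thus optimal whenever $\tau\nu$ is at most a constant times the last row. This can always be arranged: Gaussian bases with $\tau=1$ and $r_1=r_2=n$ give $\tau\nu\le L+3\Gamma/n$. **Under the hypotheses of Theorem 3(b), the last row is therefore the minimax round complexity.**

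Smaller ranks often suffice. If $\Gamma_1,\Gamma_2\le\sqrt{L\Gamma}$ and $r_1=r_2=r$, then $\nu\le2(L+\Gamma/r^2)$, so any $\tau\le D$ and $r\ge\sqrt{n\tau}$ are optimal. In general, however, the partial traces cannot be dropped.

**Proposition 4 (Cost of subspace reuse).** *Let $\Omega$ be a nonempty set of matrix entries, with coordinate projection $P_\Omega$, and let $H=(8\varepsilon^2/\Delta)P_\Omega$. Suppose a method succeeds on all instances of Assumption 1 with this $H$ and $\sigma=\zeta=0$. Suppose also that $\widehat X-X_0$ lies in the span of the directions of $K$ periods. Then*

$$
K\ge\frac{\Delta}{16\varepsilon^2}\cdot\frac{\Gamma}{q}.
$$

*The factor $\Gamma/q$ improves to $\Gamma_1/r_1$ if $\Omega$ lies in one column, and to $\Gamma_2/r_2$ if it lies in one row.*

## 5 Limitation

**Curvature and model.** The dimension-free bounds require one matrix $H$ for all clients and minibatches. This is stronger than the one-sided condition of [12], and we do not test it on language models. Like the theorem of [1], our analysis treats a single weight matrix.

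**Range of optimality.** Theorem 3 requires $d\ge\Gamma\Delta/\varepsilon^2$, so it does not establish optimality for $H=LI$. We also do not claim that the diameter term is necessary on graphs that are not spread, or for nearly identical clients. The logarithms in Theorem 1 and the term $\tau L$ may be improvable.

**Other forms of delay.** Update (1) holds each message until all clients have it. We do not analyze the variant in which each client applies delayed messages on arrival.

## 6 Conclusion

The convergence of SeedFlood is controlled by the trace and partial traces of the curvature, and heterogeneity costs no more than minibatch noise. A fixed lag makes one hop per step sufficient while preserving exact consensus. With that lag, and a shared index when clients are very different, the method attains the optimal number of rounds in the high-dimensional regime of Theorem 3.

## Appendix A. Analysis of the Subspace Estimator

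We drop the period index and regard each direction as a vector in $\mathbb R^d$. Define

$$
S=\frac1q\sum_{j=1}^q z_jz_j^\top,\qquad \mu=\|H^{1/2}SH^{1/2}\|_{\rm op},\qquad \omega=\max_j\|z_j\|_H^2 .
$$

The linear map $W:B\mapsto H^{1/2}(UBV^\top)$ has columns $H^{1/2}z_j$, so $\|W\|_{\rm op}^2=q\mu$.

### A.1 Moments of the shared directions

We use the noncommutative Khintchine inequality of Lust-Piquard and Pisier [16]. For a rectangular matrix $M$ with centered jointly Gaussian entries and $p\ge1$, it states

$$
\big(\mathbb E\operatorname{tr}[(MM^\top)^p]\big)^{1/p}\le Cp\max\big\{\|\mathbb EMM^\top\|_{S_p},\ \|\mathbb EM^\top M\|_{S_p}\big\},
$$

where $S_p$ is the Schatten norm. Suppose the two matrices on the right have operator norm at most $v$, and their common trace is at most $qv$. Their Schatten norms are then at most $q^{1/p}v$, and hence

$$
\big\|\,\|M\|_{\rm op}^2\big\|_{L^p}\le Cpv\qquad\text{for }p\ge1+\log q. \tag{4}
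$$

Applying this inequality to one Gaussian factor at a time is a device from [17].

**Lemma 1 (Moments).** *Under either law of Assumption 2:*

1. $\mathbb ES=I$.
2. $\big\|\,\|z_j\|_M^2\big\|_{L^p}\le Cp^2\operatorname{tr}M$ *for all $M\succeq0$ and $p\ge1$.*
3. $\mathbb E\|Sw\|_H^2\le16\nu\|w\|^2$ *for every fixed $w$.*
4. $\|\mu\|_{L^p}\le Cp^2\nu$ *for $p\ge1+\log q$.*

*Proof.* Both laws are invariant under left rotations, and the columns have mean square length $d_1$ or $d_2$. Thus each column is isotropic. Independence of $U$ and $V$ gives part 1.

Conditioning increases the expectation of a nonnegative variable by a factor of at most $4$, so we may remove it. For parts 2 and 4 we may further assume Gaussian bases. Indeed, if $U$ is obtained by normalizing the columns of a Gaussian matrix $U'$, then $\mathbb E[U'\mid U]=\kappa U$ with $\kappa\ge\sqrt{2/\pi}$. Both $\|z_j\|_M$ and $\|W\|_{\rm op}$ are seminorms of bilinear functions of $(U,V)$. By Jensen's inequality, their spherical $L^{2p}$ norms are at most $\pi/2$ times their Gaussian ones.

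*Part 2.* A standard normal $g$ satisfies $\|g^2\|_{L^p}\le2p$. Conditioning on $v$, and then using a singular value decomposition of the matrix $w$, gives

$$
\|(u^\top wv)^2\|_{L^p}\le2p\,\big\|\,\|wv\|^2\big\|_{L^p}\le4p^2\|w\|^2 .
$$

Now diagonalize $M$ and apply the triangle inequality.

*Part 3.* We have $Sw=AwB$, where $A=UU^\top/r_1$ and $B=VV^\top/r_2$. Gaussian and spherical vectors both satisfy $\operatorname{Var}(u^\top Mu)\le2\|M\|^2$ for every square matrix $M$. Applying this to each coordinate of a linear map $\mathcal T$ gives

$$
\mathbb E\|\mathcal T(A)\|^2\le\|\mathcal T(I)\|^2+\frac2{r_1}\sum_{i,i'}\|\mathcal T(e_ie_{i'}^\top)\|^2 .
$$

Use this for $A$ and then for $B$:

$$
\mathbb E\|AwB\|_H^2\le\|w\|_H^2+\frac2{r_1}\sum_{i,i'}\|e_ie_{i'}^\top w\|_H^2+\frac2{r_2}\sum_{j,j'}\|we_{j'}e_j^\top\|_H^2+\frac{4\Gamma}{q}\|w\|^2 .
$$

The two sums are at most $\Gamma_1\|w\|^2$ and $\Gamma_2\|w\|^2$. The total is therefore at most $4\nu\|w\|^2$, and conditioning contributes the other factor $4$.

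*Part 4.* Define $H_1\succeq0$ by $v^\top H_1v=\sum_i\|e_iv^\top\|_H^2$. It has norm $\Gamma_1$ and trace $\Gamma$. Let $W'$ be the map $B\mapsto H^{1/2}(BV^\top)$ on $\mathbb R^{d_1\times r_2}$, and let $W''=H_1^{1/2}V$. Given $V$, the matrix $W$ is Gaussian with $q$ columns, and

$$
\mathbb E_UWW^\top=r_1W'W'^\top,\qquad \|\mathbb E_UW^\top W\|_{\rm op}=\|W''\|_{\rm op}^2 .
$$

So (4) applies conditionally with $v=r_1\|W'\|_{\rm op}^2+\|W''\|_{\rm op}^2$.

Next, $\mathbb EW'W'^\top=r_2H$ and $\|\mathbb EW'^\top W'\|_{\rm op}=\Gamma_2$, so (4) applies to $W'$ with $v=r_2\nu$. Also $\mathbb EW''W''^\top=r_2H_1$ and $\mathbb EW''^\top W''=\Gamma I$, so (4) applies to $W''$ with $v=q\nu$. Together these give

$$
q\|\mu\|_{L^p}\le Cp\,(r_1\cdot pr_2\nu+pq\nu)\le Cp^2q\nu .\qquad\square
$$

### A.2 A common form for the three cases

In cases (a) and (b), let $\mathcal E$ be the whole probability space.

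In case (c), put $p=C_1\log(3qK/\delta)$ for a large constant $C_1$. Call a period *bad* if $\mu>C_2p^2\nu$ or $\omega>C_2p^2\Gamma$. For a suitable $C_2$, Lemma 1 and Markov's inequality bound the probability of a bad period by $(q+1)e^{-p}$. This is at most $c_1\delta/K$, where $c_1\le1$ can be made as small as needed by increasing $C_1$.

Let $\mathcal E$ be the event that no period is bad, and replace all directions of each bad period by zero. The modified run agrees with the true run on $\mathcal E$. It therefore suffices to prove (3) for the modified run, without the indicator. From now on, $z_j,S,\mu,\omega$ refer to the modified directions, which are still independent across periods.

**Lemma 2 (Properties used in the descent argument).** *In each of the three cases:*

- **(P1)** $0.9\,I\preceq\mathbb ES\preceq I$.
- **(P2)** $\big\|\,\|z_j\|_M^2\big\|_{L^4}\le C\operatorname{tr}M$ *for all $M\succeq0$.*
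- **(P3)** $\mathbb E\|Sw\|_H^2\le C\lambda\|w\|^2$ *for every $w$, and* $\|\mu\|_{L^2}\le C\chi\lambda$.
- **(P4)** *Either $R\ge\tau-1$, or $\mu(1+\omega/\Gamma)\le C\lambda$ almost surely.*

*Proof.* For a unit vector $w$, Cauchy–Schwarz and Lemma 1(2) give $\mathbb E[\langle w,z_j\rangle^2\mathbf 1_{\rm bad}]\le C\sqrt{c_1}\le0.1$ for the original directions. This proves (P1).

Setting directions to zero cannot increase the quantities in Lemma 1(2) and (3). This proves (P2) and the first part of (P3).

In case (a), $\mu\le16Ld/q\le16\nu$ and $\omega=\Gamma$. In case (c), $\mu(1+\omega/\Gamma)\le Cp^4\nu$. These bounds prove (P4) and the rest of (P3) in those cases. In case (b), (P4) holds by hypothesis, and Lemma 1(4) with $p=2+\log q$ completes (P3). $\square$

## Appendix B. Convergence under Pipelined Flooding

### B.1 Virtual iterates and anchors

Let $Y_t=X_0$ for $t\le0$ and $Y_{t+1}=Y_t-\eta G_t$. Then $X_t=Y_{t-R}$. Write $\mathbb E_k$ for expectation given all randomness before period $k$. For $t\in I_k$ define

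$$
\bar X_t=Y_{\min\{t-R,\,k\tau\}},\qquad h_t=\nabla f(\bar X_t),\qquad g_t=\nabla f(Y_{k\tau}),\qquad m_t=\mathbb E_kG_t .
$$

These four quantities are determined before period $k$. Anchoring at such a point was used for minibatch noise in [1]; here we apply it to the whole local gradient. Also set

$$
\delta_t=\|X_t-\bar X_t\|_H,\qquad \Phi_k=\max_{0\le s\le\tau}\mathbb E_k\|Y_{k\tau+s}-Y_{k\tau}\|_H^2,
$$

and abbreviate $\varsigma^2=\sigma^2/b+\zeta^2$ and $\beta^2=\chi\Gamma^2\rho^2$. We have $\mathbb E_k\delta_t^2\le\Phi_k$, and $\delta_t=0$ if $R\ge\tau-1$.

Inequality (2) passes to $f$ by averaging. Let $w$ be the difference of the gradients of $f$, or of one $F_i(\cdot;\xi)$, at two points at $H$-distance $s$. By (2), $w=H^{1/2}w'$ with $\|w'\|\le s$. Hence

$$
\|w\|^2\le Ls^2,\qquad \langle w,Sw\rangle\le\mu s^2,\qquad \|Sw\|_H\le\mu s . \tag{5}
$$

### B.2 Drift and bias within a period

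**Lemma 3 (One period).** *If $\eta\mathcal L\le c$, then*

$$
\Phi_k\le C\eta^2\sum_{t\in I_k}\Big[\mathcal L\big(\|h_t\|^2+\beta^2\big)+\frac{\Gamma\varsigma^2}{n}\Big], \tag{6}
$$

*and, for $t\in I_k$,*

$$
\|m_t-h_t\|^2\le\tfrac1{50}\|h_t\|^2+C\lambda\Phi_k+C\beta^2 . \tag{7}
$$

*Proof.* **Step 1: the conditional mean.** Integrating (2) along the query segment gives

$$
|a_{i,t}-\langle\nabla F_i(X_t;\xi_{i,t}),Z_{i,t}\rangle|\le\tfrac\rho2\|Z_{i,t}\|_H^2 . \tag{8}
$$

Let $\bar G_t$ be the mean of $G_t$ over the indices and minibatches of step $t$ alone. Then

$$
\bar G_t=Sh_t+S\big(\nabla f(X_t)-h_t\big)+e_t,\qquad e_t=\frac1q\sum_j\epsilon_{t,j}z_j,\quad |\epsilon_{t,j}|\le\tfrac\rho2\|z_j\|_H^2 . \tag{9}
$$

Since $\|W\|_{\rm op}^2=q\mu$, we have $\|e_t\|_H^2\le\frac\mu q\sum_j\epsilon_{t,j}^2$. Cauchy–Schwarz, (P2) and (P3) give $\mathbb E_k\|e_t\|_H^2\le C\lambda\beta^2$. Bound the first term of (9) by (P3), and the second by (5) and (P4). This yields

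$$
\mathbb E_k\|\bar G_t\|_H^2\le C\lambda\big(\|h_t\|^2+\beta^2+\lambda\,\mathbb E_k\delta_t^2\big). \tag{10}
$$

**Step 2: the fluctuation.** Clients sample independently, so

$$
\mathbb E_k\|G_t-\bar G_t\|_H^2\le\frac1{n^2}\sum_i\mathbb E_k\big[a_{i,t}^2\|Z_{i,t}\|_H^2\big].
$$

Split $a_{i,t}$ into three parts.

The first is $\langle\nabla F_i(\bar X_t;\xi_{i,t}),Z_{i,t}\rangle$. Under $\mathbb E_k$, this gradient is independent of $Z_{i,t}$. By (P2) and Cauchy–Schwarz, it contributes at most $C\Gamma\,\mathbb E_k\|\nabla F_i(\bar X_t;\xi_{i,t})\|^2$ to the $i$th summand. The average of these bounds over $i$ is at most $C\Gamma(\|h_t\|^2+\varsigma^2)$.

The second is $\langle\nabla F_i(X_t;\xi_{i,t})-\nabla F_i(\bar X_t;\xi_{i,t}),Z_{i,t}\rangle$. After averaging over the index, (5) and (P4) bound its contribution by $C\,\mathbb E_k[\omega\mu\delta_t^2]\le C\Gamma\lambda\,\mathbb E_k\delta_t^2$.

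The third is the error in (8), which contributes at most $C\rho^2\Gamma^3$ by (P2). Therefore

$$
\mathbb E_k\|G_t-\bar G_t\|_H^2\le\frac{C\Gamma}{n}\big(\|h_t\|^2+\varsigma^2+\beta^2+\lambda\,\mathbb E_k\delta_t^2\big). \tag{11}
$$

By induction on $t$, (10) and (11) also show that $\mathbb E\|Y_t-X_0\|_H^2$ and $\mathbb E\|h_t\|^2$ are finite.

**Step 3: the drift.** The vectors $G_t-\bar G_t$ are martingale differences. Hence

$$
\Phi_k\le2\eta^2\sum_{t\in I_k}\big(\tau\,\mathbb E_k\|\bar G_t\|_H^2+\mathbb E_k\|G_t-\bar G_t\|_H^2\big).
$$

Insert (10) and (11). The coefficient of $\Phi_k$ on the right is at most $C\eta^2\tau\lambda(\tau\lambda+\Gamma/n)\le C(\eta\mathcal L)^2\le1/2$. Moving that term to the left proves (6).

**Step 4: the bias.** For a fixed unit vector $w$, (2) and (P3) give

$$
\big|\mathbb E_k\langle w,S(\nabla f(X_t)-h_t)\rangle\big|\le\mathbb E_k\big[\|Sw\|_H\,\delta_t\big]\le C\sqrt{\lambda\Phi_k}.
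$$

Also $|\mathbb E_k\langle w,e_t\rangle|\le C\rho\Gamma$ by (P2). Take expectations in (9), use (P1), and maximize over $w$:

$$
\|m_t-h_t\|\le0.1\|h_t\|+C\sqrt{\lambda\Phi_k}+C\beta .
$$

Squaring gives (7). $\square$

### B.3 Staleness across periods

Sums over $t$ now run over $0\le t<T$, and sums over $k$ over $0\le k<K$.

**Lemma 4 (Staleness).**

$$
\sum_t\mathbb E\|g_t-h_t\|^2\le2(\eta RL)^2\sum_t\mathbb E\|m_t\|^2+8RL\sum_k\mathbb E\Phi_k .
$$

*Proof.* For $t\in I_k$, let $O_t=\{s\ge0:\ t-R\le s<k\tau\}$. This set has at most $R$ elements, and

$$
\bar X_t-Y_{k\tau}=\eta\sum_{s\in O_t}m_s+\sum_{l<k}N_{t,l},\qquad N_{t,l}=\eta\sum_{s\in O_t\cap I_l}(G_s-m_s).
$$

The $N_{t,l}$ are martingale differences in $l$. Before centering, each is a difference of two displacements from $Y_{l\tau}$, so $\mathbb E\|N_{t,l}\|_H^2\le4\mathbb E\Phi_l$. By (5),

$$
\mathbb E\|g_t-h_t\|^2\le2\eta^2L^2R\sum_{s\in O_t}\mathbb E\|m_s\|^2+8L\sum_{l:\,I_l\cap O_t\ne\emptyset}\mathbb E\Phi_l .
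$$

Each $s$ belongs to at most $R$ sets $O_t$. If $O_t$ meets $I_l$, it contains the last element of $I_l$, so each period also occurs at most $R$ times. Summing over $t$ proves the lemma. $\square$

### B.4 Global convergence

*Proof of Theorem 1.* Put $\theta=\eta\mathcal L$ and $N=T(\beta^2+\eta\Gamma\varsigma^2/n)$. Define

$$
A=\sum_t\mathbb E\|h_t\|^2,\qquad M=\sum_t\mathbb E\|m_t\|^2,\qquad \Psi=\frac1\eta\sum_k\mathbb E\Phi_k,
$$

$$
E_1=\sum_t\mathbb E\|m_t-h_t\|^2,\qquad E_2=\sum_t\mathbb E\|g_t-h_t\|^2 .
$$

For sufficiently small $\theta$, Lemma 3 gives

$$
\Psi\le C\theta A+CN,\qquad E_1\le\frac A{50}+C\theta\Psi+CN\le\frac A{40}+CN .
$$

Thus $M\le2A+2E_1\le3A+CN$, and Lemma 4 gives

$$
E_2\le2\theta^2M+8\theta\Psi\le C\theta A+CN .
$$

By (2),

$$
\mathbb E_kf(Y_{(k+1)\tau})\le f(Y_{k\tau})-\eta\sum_{t\in I_k}\langle g_t,m_t\rangle+\tfrac12\Phi_k .
$$

Sum over $k$ and use $2\langle g_t,m_t\rangle\ge\|m_t\|^2-\|g_t-m_t\|^2$. This gives $M\le2\Delta/\eta+\Psi+2E_1+2E_2$. Consequently

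$$
A\le2M+2E_1\le\frac{4\Delta}\eta+\Big(\frac6{40}+C\theta\Big)A+CN .
$$

For small $\theta$ it follows that $A\le C(\Delta/\eta+N)$.

If $R=0$, then $A/T=\frac1K\sum_k\mathbb E\|\nabla f(X_{k\tau})\|^2$, which proves the statement about period starts. For any $R$, (5) and $L\le\lambda$ give

$$
\sum_t\mathbb E\|\nabla f(X_t)\|^2\le2A+2L\tau\eta\Psi\le2A+2\theta\Psi\le C(\Delta/\eta+N).
$$

Dividing by $T$ proves (3). $\square$

*Proof of Corollary 2.* The chosen lag permits one hop per step and satisfies case (b). Moreover $RL\le DL+\tau\nu$. For independent indices, take

$$
\rho=\frac{c\,\varepsilon}{\Gamma\sqrt\chi},\qquad \eta=c\Big(\mathcal L+\frac{\Gamma\varsigma^2}{n\varepsilon^2}\Big)^{-1},
$$

and let $T$ be $C\Delta/(\eta\varepsilon^2)$ rounded up to a multiple of $\tau$. Rounding at most doubles $T$, because $\varepsilon^2\le L\Delta$ and $\mathcal L\ge\tau L$. The right side of (3) is then at most $\varepsilon^2/3$, and Markov's inequality gives success.

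For the shared index, apply the same argument to a single client with loss $\frac1n\sum_iF_i(\cdot;\xi_i)$, keeping the same lag. This loss satisfies (2), has variance at most $\sigma^2/(nb)$, and involves no heterogeneity. The bracket in the round bound becomes $LD+\tau\nu+\Gamma+\Gamma\sigma^2/(nb\varepsilon^2)$, as required. $\square$

**Remark 1 (Case (b) needs its lag).** Take $n=r_1=r_2=1$, Gaussian bases, $f(X)=\frac L2X_{11}^2$ and $R=0$. Then $\mathcal L=(1+4\tau)L$ when $\lambda=\nu$, and one period multiplies $X_{11}$ by $(1-\eta Lu_1^2v_1^2)^\tau$. For $\eta=c/\mathcal L$, the event $\eta Lu_1^2v_1^2\ge3$ has probability at least $e^{-O(\sqrt\tau)}$. Each period therefore multiplies $\mathbb EX_{11}^2$ by at least $4^\tau e^{-O(\sqrt\tau)}$. For large $\tau$ and a nonzero initial entry, the expected squared gradient diverges.

## Appendix C. Lower Bounds from Quadratics

In Appendices C and D we take $X_0=0$.

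*Proof of Theorem 3(a).* Let $a=4\varepsilon$, $h=a^2/\Delta$ and $p=\lfloor\Gamma/h\rfloor$. The hypotheses ensure $h\le L$ and $100\le p\le d$. Let $y\in\mathbb R^p$ consist of $p$ fixed entries of $X$. We use two random instances, both with

$$
f(X)=\frac h2\|y\|^2-a\langle u,y\rangle,\qquad u\sim\mathcal N(0,I_p/p).
$$

In both, (2) holds with $H$ equal to $h$ times the projection onto these entries. The gap is at most $\Delta$ when $\|u\|^2\le2$, which fails with probability at most $2/p$.

**Step 1: reduction to a posterior variance.** In both instances, each evaluation is a known quantity plus a linear measurement of Gaussian variables. Condition on the algorithm's randomness and all answers. Each measurement direction is determined by earlier answers, so repeated Gaussian conditioning shows that $u$ has a Gaussian posterior. Its covariance $\Sigma\preceq I_p/p$ is the one obtained by treating those directions as fixed.

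An $\varepsilon$-stationary output satisfies $\|u-h\widehat y/a\|\le1/4$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure (Anderson's inequality). If $\operatorname{tr}\Sigma\ge1/2$, Chebyshev's inequality therefore bounds the conditional probability of such an output by

$$
\frac{2\operatorname{tr}\Sigma^2}{(1/2-1/16)^2}\le\frac{11}p .
$$

Each instance below is admissible with probability at least $1-4/p$. Since $\frac23(1-4/p)>11/p$, a successful algorithm cannot have $\operatorname{tr}\Sigma\ge1/2$ on every run.

**Step 2: heterogeneity.** Let $m=\max\{1,\lfloor\min\{n,\zeta^2/(4a^2)\}\rfloor\}$. Divide the clients into $m$ groups of sizes $n_l\ge n/(2m)$. Draw independent $u_1,\dots,u_m\sim\mathcal N(0,I_p/p)$. A client in group $l$ has the noiseless loss

$$
F_i(X)=\frac h2\|y\|^2-\frac{an}{n_l\sqrt m}\langle u_l,y\rangle .
$$

The average has the required form, with $u=m^{-1/2}\sum_lu_l$.

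If $m=1$, the heterogeneity is zero. Otherwise it is at most $2a^2\sum_l\|u_l\|^2$, which is at most $4a^2m\le\zeta^2$ except with probability $2/p$.

An evaluation measures one linear functional of one $u_l$. The posteriors of the $u_l$ remain independent, and $\operatorname{tr}\Sigma$ falls by at most $1/(mp)$ per evaluation. There are $2nT$ evaluations, so Step 1 forces

$$
T>\frac{mp}{4n}\ge\frac{c\,\Gamma\Delta}{n\varepsilon^2}\Big(1+\min\Big\{\frac{\zeta^2}{\varepsilon^2},n\Big\}\Big).
$$

**Step 3: noise.** For $\sigma>0$, give every client the loss

$$
F_i(X;\xi)=f(X)-\langle\xi,y\rangle,\qquad \xi\sim\mathcal N\Big(0,\frac{\sigma^2}{bp}I_p\Big).
$$

Two evaluations with the same $\xi$ are equivalent to observing $\langle u+\xi/a,e\rangle$ for at most two orthonormal vectors $e$. These observations have independent noises of variance $s^2=\sigma^2/(bpa^2)$. Each lowers $\operatorname{tr}\Sigma$ by

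$$
\frac{\|\Sigma e\|^2}{e^\top\Sigma e+s^2}\le\frac{ba^2}{p\sigma^2}.
$$

Step 1 now forces

$$
T>\frac{p\sigma^2}{4nba^2}\ge\frac{c\,\Gamma\Delta\sigma^2}{nb\varepsilon^4}.
$$

Averaging the bounds of Steps 2 and 3 completes the proof. $\square$

*Proof of Proposition 4.* Let $h=8\varepsilon^2/\Delta$ and $p=|\Omega|$, so that $\Gamma=hp$. Give all clients the loss $\frac h2\|P_\Omega X-X^\star\|^2$. Here $X^\star$ is uniform on the sphere of radius $4\varepsilon/h$ in $\mathbb R^\Omega$, independently of the bases. The gap is $\Delta$.

Let $\mathcal V$ be the image under $P_\Omega$ of the span of all directions. An $\varepsilon$-stationary output requires $\|P_{\mathcal V}X^\star\|^2\ge\frac{15}{16}\|X^\star\|^2$. Given the bases, Markov's inequality bounds the probability of this event by $\frac{16}{15}\dim\mathcal V/p$. Since $\dim\mathcal V\le Kq$, success requires $Kq\ge p/2$. This is the first claim.

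If $\Omega$ lies in one column, then $\Gamma_1=\Gamma$. Also $\dim\mathcal V\le Kr_1$, because every column of $U_kBV_k^\top$ lies in the range of $U_k$. The case of a row is symmetric. $\square$

## Appendix D. The Diameter Term under a Trace Bound

We need of order $L\Delta/\varepsilon^2$ sequential stages within a logarithmic trace budget. We obtain them by reusing coordinates as a binary counter does. Hidden random directions and flat gates follow [5], and alternation between distant clients follows [4, 6]. Other recursive hard instances, for a single machine, appear in [15, 18]. Notation in this appendix is local.

### D.1 Construction

Fix integers $N,p\ge1$ and let $\ell_j=(7/4)^j$. The variable $x$ consists of blocks $x_{j,e}\in\mathbb R^p$, with $0\le j\le N$ and $e\in\{0,1\}$.

Consider a complete binary tree of height $N$, whose leaves are numbered $1,\dots,M=2^N$ from left to right. A node of height $j$ uses block $(j,1)$ if it is a right child, and block $(j,0)$ otherwise. Many nodes thus share a block. Each node $\alpha$ has its own independent uniform unit vector $v_\alpha\in\mathbb R^p$. If $\alpha$ uses block $(j,e)$, put

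$$
y_\alpha=\frac{x_{j,e}}{\ell_j},\qquad s_\alpha(x)=\frac{\langle v_\alpha,y_\alpha\rangle}{\sqrt{1+\|y_\alpha\|^2}}\in(-1,1).
$$

Fix smooth nondecreasing functions $\gamma,\psi:\mathbb R\to[0,1]$ such that:

- $\gamma=0$ on $(-\infty,1/4]$ and $\gamma=1$ on $[1/2,\infty)$;
- $\psi=0$ on $(-\infty,1/8]$ and $\psi'\ge1$ on $[1/4,1/2]$.

Let $B_0=160$ and $B_j=2B_{j-1}+30\ell_j$. Given weights $w\in[0,8]^M$, define $\phi_\alpha=-10w_k(1+s_\alpha)$ when $\alpha$ is leaf $k$. For a node of height $j\ge1$ with left and right children $\alpha0,\alpha1$, define

$$
\phi_\alpha=\big(1-\gamma(s_{\alpha0})\big)\phi_{\alpha0}+\gamma(s_{\alpha0})\big(\phi_{\alpha1}-B_{j-1}\big)-10\ell_j\big[\psi(s_{\alpha0})+\gamma(s_{\alpha1})(1+s_\alpha)\big]. \tag{12}
$$

Finally, set

$$
f_w=Q+\phi_{\rm root},\qquad Q(x)=\sum_{j,e}\frac{\|x_{j,e}\|^2}{2\ell_j}.
$$

The function $f_w$ is affine in $w$. Write $f_{\mathbf 1}$ for the function with all weights equal to one.

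### D.2 Regularity and stationary points

Let $H_*$ act as $(6/7)^{2j}I$ on each block of height $j$. Then $\|H_*\|_{\rm op}=1$ and $\operatorname{tr}H_*<8p$.

**Lemma 5 (Regularity).** *There is a universal $C_0\ge1$ such that, for all weights and unit vectors,*

$$
f_w(0)-\inf f_w\le C_0M,\qquad -C_0H_*\preceq\nabla^2f_w\preceq C_0H_*,\qquad \|\nabla f_w-\nabla f_{\mathbf 1}\|\le C_0 .
$$

*Proof.* Induction gives $-B_j\le\phi_\alpha\le0$ at height $j$. Also $B_j\le C2^j$, since $\sum_j(7/8)^j<\infty$. This proves the gap bound.

Consider a direction of $H_*$-norm one. At height $j$, it changes $y_\alpha$ at speed at most $(7/6)^j/\ell_j=(2/3)^j$. The map $y\mapsto\langle v,y\rangle/\sqrt{1+\|y\|^2}$ has universally bounded gradient and Hessian. Hence $s_\alpha$, $\gamma(s_\alpha)$ and $\psi(s_\alpha)$ have first and second directional derivatives of size at most $C(2/3)^j$ and $C(4/9)^j$.

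Let $P_j$ and $P'_j$ be the suprema of the absolute first and second directional derivatives of $\phi_\alpha$ at height $j$. The children enter (12) through a convex combination, so

$$
P_j\le P_{j-1}+C2^j(2/3)^j,\qquad P'_j\le P'_{j-1}+CP_{j-1}(2/3)^j+C2^j(4/9)^j .
$$

The first recursion gives $P_j\le C(4/3)^j$. The increments of $P'_j$ are then at most $C(8/9)^j$, so $P'_j\le C$. Since $4/7\le36/49$, we also have $0\preceq\nabla^2Q\preceq H_*$. This proves the Hessian bound.

Let $E_\alpha$ be the difference between $\phi_\alpha$ with weights $w$ and with weights $\mathbf 1$. Then

$$
E_\alpha=(1-\gamma(s_{\alpha0}))E_{\alpha0}+\gamma(s_{\alpha0})E_{\alpha1}.
$$

Thus $|E_\alpha|\le140$ at every height. The bound on its Euclidean gradient is at most $70$ at the leaves, and grows by at most $C/\ell_{j-1}$ at height $j$. These increments are summable. $\square$

**Lemma 6 (Alignment).** *Let $\|v\|=1$ and $s(y)=\langle v,y\rangle/\sqrt{1+\|y\|^2}$. If $\kappa\ge10$ and $\|y-\kappa\nabla s(y)\|\le1$, then $s(y)>1/2$.*

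*Proof.* Put $A=\sqrt{1+\|y\|^2}$, so that $\nabla s=v/A-sy/A^2$. Taking inner products of $y-\kappa\nabla s$ with $v$ and with $y$ gives

$$
\kappa(1-s^2)\le sA^2+A,\qquad \|y\|^2-\|y\|\le\kappa s/A^2 .
$$

If $|s|\le1/2$, the first inequality gives $\kappa\le2A^2$. The second then gives $\|y\|<2$, and so $\kappa<10$.

If $s<-1/2$, the second inequality gives $\|y\|<1$, and then $-1/4\le-\kappa/4$. Both cases contradict $\kappa\ge10$. $\square$

**Lemma 7 (Stationarity requires the root).** *If $\|\nabla f_{\mathbf 1}(x)\|\le1$, then $s_{\rm root}(x)>1/2$.*

*Proof.* The *scope* of a node consists of its own block and all blocks of smaller height. The function $\phi_\alpha$ depends only on its scope. It depends on its own block only through $s_\alpha$, and is nonincreasing in $s_\alpha$.

Call $x$ *$\alpha$-stationary* if, for some number $\kappa\ge0$, the gradient of $Q+\phi_\alpha-\kappa s_\alpha$ at $x$ has norm at most one in every block of the scope of $\alpha$. We show by induction on the height that this implies $s_\alpha>1/2$. For a leaf, this is Lemma 6. Let $\alpha$ have height $j\ge1$.

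Suppose $s_{\alpha0}\in[1/4,1/2]$. Since $\phi_{\alpha1}-B_{j-1}-\phi_{\alpha0}\le0$, equation (12) gives $\partial\phi_\alpha/\partial s_{\alpha0}\le-10\ell_j$. Lemma 6, applied in block $(j-1,0)$, gives $s_{\alpha0}>1/2$, a contradiction.

Suppose $s_{\alpha0}<1/4$. Then $\gamma(s_{\alpha0})=0$ near $x$, so $x$ is $\alpha0$-stationary with multiplier $10\ell_j\psi'(s_{\alpha0})$. The induction hypothesis again gives a contradiction.

Thus $s_{\alpha0}>1/2$, and $\gamma(s_{\alpha0})=1$ near $x$. It follows that $x$ is $\alpha1$-stationary with multiplier $10\ell_j\gamma'(s_{\alpha1})(1+s_\alpha)\ge0$. By induction, $\gamma(s_{\alpha1})=1$. The gradient in the block of $\alpha$ is now $y_\alpha-(10+\kappa/\ell_j)\nabla s(y_\alpha)$, with $v=v_\alpha$. Lemma 6 gives $s_\alpha>1/2$.

Apply this at the root with $\kappa=0$. $\square$

### D.3 Information must cross the network

Let $k(\alpha)$ be the number of the rightmost leaf in the subtree of $\alpha$. Define $f_w^{[k]}$ by replacing $v_\alpha$ with zero whenever $k(\alpha)>k$.

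**Lemma 8 (Hiding).** *Let $0\le k<M$ and $w_{k+1}=0$. If $s_\alpha(x)\le1/8$ for all $\alpha$ with $k(\alpha)>k$, then $f_w(x)=f_w^{[k]}(x)$.*

*Proof.* We compare the two versions of $\phi_\alpha(x)$ along the path from leaf $k+1$ to the root. At the leaf, both are zero.

At an ancestor $\alpha$ we have $k(\alpha1)>k$, so $\gamma(s_{\alpha1})=0$ in both versions. If the path passes through $\alpha0$, then also $\gamma(s_{\alpha0})=\psi(s_{\alpha0})=0$, and both versions reduce to $\phi_{\alpha0}$. If the path passes through $\alpha1$, no vector in the subtree of $\alpha0$ has been replaced, and the values of $\phi_{\alpha1}$ agree by induction. $\square$

*Proof of Theorem 3(b).* **Step 1: the instance.** Let $A_0,A_1$ be the two sets in the definition of a spread graph, and let $D'\ge\max\{1,D/4\}$ be their distance. Give client $i$ the weights

$$
w_k(i)=\frac{n}{|A_{k\bmod2}|}\,\mathbf 1\{i\in A_{k\bmod2}\}.
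$$

These lie in $[0,8]$ and average to one over the clients.

Take $p=\lfloor\Gamma/(8L)\rfloor$, and let $M=2^N$ be the largest power of two with $C_0^2M\varepsilon^2\le L\Delta$. The hypotheses give $M\ge2$. The blocks use $2(N+1)p\le2Mp\le d$ entries of $X$, which we denote by $x$. The noiseless local losses are

$$
F_i(X)=\frac{C_0\varepsilon^2}{L}\,f_{w(i)}\Big(\frac{Lx}{C_0\varepsilon}\Big).
$$

By Lemma 5, they satisfy Assumption 1 with $H=LH_*$, extended by zero. Their gap is at most $\Delta$ and their heterogeneity is at most $C_0^2\varepsilon^2\le\zeta^2$. In the rescaled variable, success requires $\|\nabla f_{\mathbf 1}\|\le1$. We use that variable from now on.

**Step 2: a schedule for information.** Suppose $T<(M-1)D'$. Number the rounds $0,\dots,T-1$, and regard the output as a query in round $T$. Put $\pi(i)=\min\{\operatorname{dist}(i,A_1),D'\}$ and

$$
t_k(i)=(k-1)D'+\begin{cases}\pi(i),&k\text{ odd},\\ D'-\pi(i),&k\text{ even}.\end{cases}
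$$

These times are nondecreasing in $k$ and differ by at most one between neighbors. Let $k_{i,t}$ be the largest $k$ with $t_k(i)\le t$, or zero if there is none. For $t\le T$ we have $k_{i,t}<M$. Moreover $k_{i',t-1}\le k_{i,t}$ whenever $i'$ equals $i$ or is adjacent to $i$.

If $i\in A_{(k+1)\bmod2}$, then $t_{k+1}(i)=t_k(i)$ when $k\ge1$, and $t_1(i)=0$ when $k=0$. In either case $k\ne k_{i,t}$. Therefore $w_{k_{i,t}+1}(i)=0$ always.

**Step 3: coupling.** Consider an ideal run in which the queries of client $i$ in round $t$ are answered by $f_{w(i)}^{[k_{i,t}]}$. By induction on $t$, its queries and answers depend only on the algorithm's randomness and on the vectors $v_\alpha$ with $k(\alpha)\le k_{i,t}$.

Every other $v_\alpha$ is independent of these queries. The spherical cap bound gives $\Pr(s_\alpha>1/8)\le e^{-p/128}$ for each such node and query. A union bound shows that, except with probability

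$$
(2nT+1)\cdot2M\cdot e^{-p/128}\le\tfrac12,
$$

all queries and the output satisfy the hypothesis of Lemma 8. The last inequality uses $T<MD$, $M\le L\Delta/\varepsilon^2$ and the lower bound on $\Gamma/L$.

On this event, the real and ideal runs coincide answer by answer. Since $k(\text{root})=M$, the output has $s_{\rm root}\le1/8$. By Lemma 7 it is not $\varepsilon$-stationary. The success probability, averaged over admissible instances, is thus at most $1/2$, a contradiction. Hence

$$
T\ge(M-1)D'\ge\frac{cDL\Delta}{\varepsilon^2}.\qquad\square
$$
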